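# The Cost of Generalization in a Single-Layer Linear Network with One-Dimensional Stationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The masks learned by Sanger's Generalized Hebbian Algorithm are the eigenvectors of the training input. We ask how well they can code other inputs, and at what cost in training time. All inputs are blocks of $N$ samples from one-dimensional stationary signals, with $N$ large. The masks have overhead $s$ if, for every such input and every $M$, some $sM$ of them retain as much variance as that input's own first $M$ eigenvectors, up to a fraction $\varepsilon$ of the total. Training time is measured by the ratio $\tau$ of the largest eigenvalue to the smallest eigenvalue gap, which is the time constant of the averaged algorithm. For $\varepsilon\le N^{-52}$ and each integer $h\ge1$, we prove that overhead below $N^{1/h}/16$ forces $\tau\ge N^{-26h}\varepsilon^{-h}$. We also construct a low-pass training input with $\tau\le N^{10h+7}\varepsilon^{-h}$ and overhead $O(N^{1/(h+1)}h^2\log N\log(1/\varepsilon))$. At accuracy $\varepsilon=N^{-a}$, with $a\ge52$ fixed, a single training input can therefore serve for all stationary inputs with polylogarithmic overhead, but only if its time constant is superpolynomial.*

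**Keywords**—Hebbian learning, Generalization, Karhunen-Loève Transform, Toeplitz matrix, Eigenvalue gap, Lower bound.

## INTRODUCTION

A linear network with few outputs reconstructs its input best when its weights span the leading eigenvectors of the input correlation matrix. Sanger (1989) gave a local rule, the Generalized Hebbian Algorithm (GHA), for learning these eigenvectors in order. The trained network computes the Karhunen-Loève Transform (KLT), and is optimal for the distribution on which it was trained.

Sanger also reported something that this optimality does not explain. In his section 7.1, masks learned from one photograph code a second photograph after only a change of bit allocation. He attributes this generalization to the similar statistics of the two pictures. His section 7.3 suggests a broader reason: stationary inputs have sinusoidal eigenvectors. If that held on a finite block, a network trained on one stationary input would be optimal for all of them. It holds only in a limiting sense, however, and a sinusoid that falls between the frequencies of a Fourier basis leaks into every coefficient.

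In this paper we ask how far such generalization can be pushed, for one-dimensional signals coded at high accuracy. We find that no similarity between the training and test spectra is needed, since one suitably chosen training input produces masks which compete with the KLT of every stationary input. We also find that this has a price. Any stationary input whose masks generalize must have tightly clustered eigenvalues, and these make GHA slow. The lower bound and the example match closely enough to determine the exponent of the tradeoff, which increases in integer steps.

## 1. GENERALIZATION AND TRAINING TIME

Let the input be a block $x(0),\dots,x(N-1)$. Throughout, $N$ exceeds a sufficiently large absolute constant, and logarithms are natural. A correlation matrix is *stationary* if it is real, symmetric, positive semidefinite and Toeplitz. Every such matrix can be written $\int v_\theta v_\theta^*\,d\nu(\theta)$ for a positive measure $\nu$ on the circle, where

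$$v_\theta(t)=N^{-1/2}e^{i\theta t}.$$

Let the training input have stationary correlation matrix $Q\neq0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and real orthonormal eigenvectors $c_1,\dots,c_N$. We call these the *masks*. To code a test input with correlation matrix $R$, we choose a set $S$ of masks and reconstruct as Sanger does, by $\hat x=\sum_{k\in S}(c_k^Tx)c_k$. Only $S$ may depend on $R$.

The masks have *overhead $s$ at accuracy $\varepsilon$* if, for every stationary $R$ and every $M\ge1$, there is a set $S$ with $|S|\le sM$ and

$$\sum_{k\notin S}c_k^TRc_k\le\sum_{i>M}\lambda_i(R)+\varepsilon\operatorname{tr}R.\tag{1}$$

The left side is our mean squared error. The sum on the right is the error of a network with $M$ outputs trained on $R$ itself.

To measure training time, define

$$\tau(Q)=\frac{\lambda_1}{\min_k(\lambda_k-\lambda_{k+1})},$$

with $\tau=\infty$ if an eigenvalue is repeated. This is the time constant of the averaged form of GHA,

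$$C\leftarrow C+\gamma\left(CQ-\mathrm{LT}[CQC^T]C\right),$$

where LT deletes the entries above the diagonal. To see this, use $N-1$ outputs, which determine the last mask. At the solution, the Jacobian of the expression in parentheses is block triangular. The block for row $i$ has eigenvalues $-\lambda_i$ (along $c_k$, $k<i$), $-2\lambda_i$, and $-(\lambda_i-\lambda_k)$ (along $c_k$, $k>i$). The best constant $\gamma$ therefore gives the asymptotic contraction factor $(2\tau-1)/(2\tau+1)$. About $\tau$ iterations are needed for each reduction of the error by a factor $e$.

We prove the following (see sections 2 and 3).

**Theorem 1:** *Let $0<\varepsilon\le N^{-52}$, and suppose that the masks of a stationary $Q$ have overhead $s$ at accuracy $\varepsilon$. Then for every integer $h\ge1$, there are at least $N/(16s)^h$ consecutive eigenvalues of $Q$ whose successive differences are at most $(N^{26}\varepsilon)^h\lambda_1$. In particular,*

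$$s<\tfrac1{16}N^{1/h}\quad\text{implies}\quad\tau(Q)\ge N^{-26h}\varepsilon^{-h}.$$

**Theorem 2:** *For every $0<\varepsilon\le1/N$ and every integer $h\ge1$, there is an explicit stationary $Q$, whose power spectrum is positive and decreasing on $[0,\pi]$, such that*

$$\tau(Q)\le N^{10h+7}\varepsilon^{-h}$$

*and its masks have overhead $O\left(N^{1/(h+1)}h^2\log N\log(1/\varepsilon)\right)$ at accuracy $\varepsilon$. The implied constant is absolute.*

Together the theorems describe a staircase. Ignoring powers of $N$ in the time and logarithms in the overhead, a time constant of $1/\varepsilon$ buys overhead $N^{1/2}$. Nothing better is possible until the time constant reaches $1/\varepsilon^2$, which buys $N^{1/3}$, and so on. Section 5 states this precisely.

Bases with very little spectral leakage can be designed by hand (see section 4). What is new in Theorem 2 is that such a basis can be the KLT of a stationary signal. Stationary correlation matrices have only $N$ parameters, whereas orthonormal bases have $N(N-1)/2$. We know of no earlier version of either theorem.

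## 2. PROOF OF THEOREM 1

We will show that a cluster of eigenvalues, when examined at a resolution finer by a factor of about $\varepsilon$, splits on average into only $O(s)$ smaller clusters. Set

$$\eta=\sqrt\varepsilon\le N^{-26},\qquad\omega=N^{-11},\qquad\sigma=N^{-19},\qquad p_k(\theta)=c_k^Tv_\theta .$$

The matrix $R=\operatorname{Re}(v_\theta v_\theta^*)$ is stationary, with trace 1 and rank at most 2. By (1), for each $\theta$ there is a set $S(\theta)$ with

$$|S(\theta)|\le2s,\qquad\sum_{k\notin S(\theta)}|p_k(\theta)|^2\le\eta^2.\tag{2}$$

This is the only consequence of (1) that we use.

Let $\Gamma$ be the grid of frequencies $2\pi m/N$, and let $\Gamma'=\Gamma+\pi/N$. The vectors $v_\theta$ on either grid form an orthonormal basis. Define

$$F_k=\operatorname{span}\{v_\xi:\xi\in\Gamma,\ k\in S(\xi)\},\qquad d_k=\dim F_k .$$

Then (2) gives

$$\sum_kd_k\le2sN,\qquad\operatorname{dist}(c_k,F_k)\le\sqrt N\,\eta.\tag{3}$$

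Let $Z$ be the cyclic shift, $(Zw)(t)=w(t-1\bmod N)$. For $\theta\notin\Gamma$ put

$$D_\theta=(I-e^{i\theta}Z)^{-1}=(1-e^{iN\theta})^{-1}\sum_{t=0}^{N-1}e^{i\theta t}Z^t.\tag{4}$$

Its eigenvectors are the $v_\xi$, $\xi\in\Gamma$, with eigenvalues $\frac12+\frac i2\cot\frac{\theta-\xi}2$. Hence $D_\theta$ preserves each $F_k$, its eigenvalues are more than $1/N$ apart, and $D_\theta^*=I-D_\theta$. Also $\|D_\theta\|\le N$ when $\theta$ is within $\omega$ of $\Gamma'$.

For any matrix $A$ we write $A_{jk}=c_j^TAc_k$. Stationarity of $Q$ enters through the next lemma.

**Lemma 1:** *Let $\theta\notin\Gamma$, and let $r$ be an index with $p_r(\theta)\neq0$. There are numbers $\beta_k=\beta_k(\theta)$ such that, for all $j,k$,*

$$(\lambda_j-\lambda_k)(D_\theta)_{jk}=p_j\bar\beta_k+\beta_j\bar p_k,\tag{5}$$

*and $|\beta_j|\le|\lambda_j-\lambda_r|\,\|D_\theta\|/|p_r|$.*

*Proof.* Since $Q$ is Toeplitz, $QZ-ZQ$ vanishes outside its first row and last column in the standard basis. By (4), the first column of $D_\theta$ is a multiple of $v_\theta$, and its last row is a multiple of $v_\theta^*$. Thus

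$$G=QD_\theta-D_\theta Q=e^{i\theta}D_\theta(QZ-ZQ)D_\theta$$

satisfies $u^*Gu'=0$ whenever $u,u'\perp v_\theta$. It is Hermitian because $D_\theta^*=I-D_\theta$. Therefore $G=v_\theta\beta^*+\beta v_\theta^*$ for some vector $\beta$, and (5) holds with $\beta_k=c_k^T\beta$.

Taking $j=k=r$ shows that $\beta_r/p_r$ is purely imaginary. Subtracting this multiple of $v_\theta$ from $\beta$ leaves $G$ unchanged and makes $\beta_r=0$. Now (5) with $k=r$ gives the bound. ∎

Cut the list of eigenvalues at every gap larger than $\rho$, and call the resulting sets of indices *$\rho$-clusters*. The eigenvalues in a $\rho$-cluster differ from one another by at most $N\rho$, and from all the rest by more than $\rho$.

**Lemma 2:** *Let $K$ be a $\rho$-cluster, let $\bar d(K)$ be the mean of $d_k$ over $K$, and let $\rho'=N^{26}\varepsilon\rho$. Then $K$ is a union of at most $8s+4\bar d(K)$ $\rho'$-clusters.*

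*Proof.* We call the $\rho'$-clusters in $K$ its *parts*.

*Step 1: choice of frequencies.* The matrix $W=(p_k(\theta))_{k\in K,\,\theta\in\Gamma'}$ has orthonormal rows. Choose a set $X\subset\Gamma'$ of $|K|$ columns for which the square submatrix $V$ has the largest $|\det V|$. By Cramer's rule the entries of $V^{-1}W$ have modulus at most 1, so

$$\|V^{-1}\|=\|V^{-1}W\|\le N.$$

Replacing $X$ by $X+\omega$ changes $V$ by at most $N^{3/2}\omega$ in norm. For both sets, therefore, the inverse has norm at most $2N$.

In particular, each column has norm at least $1/(2N)$. So for each $\theta$ in either set there is $r\in K$ with $|p_r(\theta)|\ge N^{-2}$. Lemma 1, applied with this $r$, gives

$$|\beta_j(\theta)|\le N^3|\lambda_j-\lambda_r|\quad\text{for all }j.\tag{6}$$

For $j\in K$ this is at most $N^4\rho$.

*Step 2: most of the $\beta_k(\theta)$ are small.* Fix $k\in K$, and consider those $\theta\in X$ for which $k\notin S(\theta)$. Let $P_K$ extract the mask coordinates in $K$, and let $V_\theta$ be column $\theta$ of $V$. Equation (5) says

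$$P_K(Q-\lambda_kI)D_\theta c_k=\overline{\beta_k(\theta)}\,V_\theta+\overline{p_k(\theta)}\,(\beta_j(\theta))_{j\in K}.$$

The last term has norm at most $N^{9/2}\eta\rho$. By (3), the left side is within $N^{5/2}\eta\rho$ of the space $P_K(Q-\lambda_kI)F_k$. This space has dimension at most $d_k$ and does not depend on $\theta$.

The matrix with columns $\overline{\beta_k(\theta)}V_\theta$ is thus within $2N^5\eta\rho$, in norm, of a matrix of rank at most $d_k$. After multiplication by $V^{-1}$, its singular values are the numbers $|\beta_k(\theta)|$. At most $d_k$ of them can therefore exceed $4N^6\eta\rho$. The same argument applies to $X+\omega$.

Summing over $k$ and averaging over $X$, we find a pair $\theta\in X$, $\theta'=\theta+\omega$, and a set $B\subset K$ with

$$|B|\le4s+2\bar d(K),$$

such that every $k\in K\setminus B$ satisfies

$$k\notin S(\theta)\cup S(\theta'),\qquad|\beta_k(\theta)|,\ |\beta_k(\theta')|\le4N^6\eta\rho.$$

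Call the indices in $K\setminus B$ *good*, and write $D=D_\theta$ and $D'=D_{\theta'}$.

*Step 3: different parts give nearly orthogonal vectors.* Let $k$ be good. If $j$ is good and lies in a different part, then (5) gives

$$|D_{jk}|\le8N^6\eta^2\rho/\rho'=8N^{-20}.$$

If $j\notin K$, then (5) and (6) give

$$|D_{jk}|\le\frac{4N^6\eta\rho+\eta N^3(|\lambda_j-\lambda_k|+N\rho)}{|\lambda_j-\lambda_k|}\le6N^6\eta.$$

The same bounds hold for $D'$. In both cases, then,

$$|D_{jk}|,\ |D'_{jk}|\le\sigma.\tag{7}$$

Next we use the relations

$$D^*D=D-D^2,\qquad DD'=\frac{e^{i\theta}D-e^{i\theta'}D'}{e^{i\theta}-e^{i\theta'}},\qquad\|D-D'\|\le\omega N^2 .$$

For good $j,k$ in different parts, they imply $|(D^*D)_{jk}|\le\sigma+4\sigma/\omega+\omega N^3$.

Define $g_k=(D_{lk})_{l\in B}\in\mathbb C^B$. In the sum $(D^*D)_{jk}=\sum_l\overline{D_{lj}}D_{lk}$, each term with $l\notin B$ has one factor bounded by (7) and the other bounded by $N$. Consequently,

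$$|g_j^*g_k|\le(N^2+1)\sigma+4\sigma/\omega+\omega N^3<N^{-7}.\tag{8}$$

*Step 4: these vectors cannot all be short.* Let $U$ be the set of good indices in one part, and suppose it is nonempty. We claim that

$$\max_{k\in U}\|g_k\|\ge N^{-3}.\tag{9}$$

Let $w$ be a unit eigenvector, with eigenvalue $\mu$, of the compression of $D$ to $\operatorname{span}\{c_k:k\in U\}$. By (7),

$$\|(D-\mu I)w\|\le\sqrt N\Big(\max_{k\in U}\|g_k\|+\sqrt N\,\sigma\Big).$$

At most one eigenvalue of $D$ is within $1/(2N)$ of $\mu$. Hence $w=av_\xi+u$ for some $\xi\in\Gamma$, with $\|u\|\le2N\|(D-\mu I)w\|$ and $|a|\ge1-\|u\|$.

Since $\theta\in\Gamma'$, summing a geometric series gives $|v_\theta^*v_\xi|\ge1/N$. On the other hand, $|v_\theta^*w|\le\eta$ by (2). Thus

$$(1-\|u\|)/N\le\eta+\|u\|,$$

which forces $\|u\|\ge1/(2N)$. It follows that $\|(D-\mu I)w\|\ge1/(4N^2)$, and this proves (9).

Now choose one vector $g_k$ satisfying (9) from each part that has a good index. By (8), their Gram matrix is strictly diagonally dominant. They are therefore linearly independent in $\mathbb C^B$, so there are at most $|B|$ such parts. Every remaining part is contained in $B$. The total is at most $2|B|$. ∎

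To finish the proof of the theorem, put $\rho_j=(N^{26}\varepsilon)^j\lambda_1$. Choose an index uniformly at random, and let $K_j$ be the $\rho_j$-cluster containing it. The cluster $K_0$ contains every index. For every $j$, (3) gives $E[\bar d(K_j)]\le2s$. By Lemma 2 and Jensen's inequality, the conditional entropy satisfies

$$H(K_{j+1}\mid K_j)\le E\log\big(8s+4\bar d(K_j)\big)\le\log(16s).$$

Thus $H(K_h)\le h\log(16s)$, and some value of $K_h$ has probability at least $(16s)^{-h}$. That cluster has at least $N/(16s)^h$ members. If $16s<N^{1/h}$, it has at least two, and so $\tau\ge\lambda_1/\rho_h$. ∎

## 3. OPTIMALITY

We now prove Theorem 2, which shows that the exponent of $\varepsilon$ in Theorem 1 cannot be improved.

Write $\hat w(\theta)=\sum_tw(t)e^{i\theta t}$, and let $dm=d\theta/2\pi$ on $[-\pi,\pi]$. For a bounded, even, real function $g$, define the Toeplitz matrix $T_g$ by $u^*T_gw=\int g\,\hat w\,\overline{\hat u}\,dm$. We will use the elementary bounds $|\hat w|\le\sqrt N\|w\|$ and

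$$|\cos\theta-\cos\theta_0|\ge2(\theta-\theta_0)^2/\pi^2\qquad(\theta,\theta_0\in[0,\pi]).\tag{10}$$

### 3.1. Decreasing Spectra

**Lemma 3:** *Suppose that $g(\theta)(\cos\theta-\cos\theta_0)\ge0$ for all $\theta$, and that $w\in\mathbb C^N$ has $\hat w(\theta_0)=0$. Then*

$$\int|g|\,|\cos\theta-\cos\theta_0|\,|\hat w|^2\,dm\le4N\|T_gw\|\,\|w\|.$$

*Proof.* With $z=e^{i\theta}$ and $z_0=e^{i\theta_0}$, factor $\hat w=(z-z_0)\hat u$. Each coefficient of $u$ has modulus at most $\sum_t|w(t)|$, so $\|u\|\le N\|w\|$. Define $y\in\mathbb C^N$ by $\hat y=(z-\bar z_0)\hat u$. Since $(z-z_0)(\bar z-z_0)=2z_0(\cos\theta_0-\cos\theta)$,

$$2\int|g|\,|\cos\theta-\cos\theta_0|\,|\hat u|^2\,dm=|y^*T_gw|\le2\|u\|\,\|T_gw\|.$$

Finally, $|\hat w|\le2|\hat u|$. ∎

**Lemma 4:** *If $a>0$ and $f(\theta)-a\cos\theta$ is nonincreasing on $[0,\pi]$, then consecutive eigenvalues of $T_f$ differ by at least $a/(512N^5)$.*

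*Proof.* Put $g=f-\lambda_k$. Since $\lambda_k$ is a weighted average of $f$, the function $g$ changes sign at some $\theta_0\in(0,\pi)$, and

$$g(\theta)(\cos\theta-\cos\theta_0)\ge a(\cos\theta-\cos\theta_0)^2.$$

Choose a unit vector $w$ in the complex span of $c_k$ and $c_{k+1}$ with $\hat w(\theta_0)=0$. Then $\|T_gw\|\le\lambda_k-\lambda_{k+1}$. Because $|\hat w|^2\le N$, at least half the mass of $|\hat w|^2dm$ lies where $\big||\theta|-\theta_0\big|\ge\pi/(4N)$. Lemma 3 and (10) give $a/(128N^4)\le4N(\lambda_k-\lambda_{k+1})$. ∎

### 3.2. The Training Input

The spectrum is a staircase in which each step carries a much smaller staircase. Let

$$b=\lceil N^{1/(h+1)}\rceil,\qquad\delta=\varepsilon N^{-10}.$$

We define *bands* $I$ and their *heights* $a_I$. The band of level 0 is $[0,\pi]$, with height 1. A band $I$ of level $j<h$ is divided into $b$ equal children, whose heights from left to right are

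$$a_I+(b-1)\delta^j,\ \dots,\ a_I+\delta^j,\ a_I.$$

On each band $I$ of level $h$, set

$$f(\theta)=a_I+\delta^h(1+\cos\theta).$$

Extend $f$ evenly, and let $Q=T_f$.

By induction on $j$, the heights of consecutive bands of level $j\ge1$ decrease by at least $\delta^{j-1}$. By downward induction, on any band $I$ of level $j$,

$$a_I\le f\le a_I+b\delta^j.\tag{11}$$

For $j\ge1$ it follows that

$$f\ge a_I+\tfrac12\delta^{j-1}\ \text{ to the left of }I,\qquad f\le a_I-\tfrac12\delta^{j-1}\ \text{ to the right of }I.\tag{12}$$

In particular $1\le f\le b+1\le N$, and Lemma 4 applies with $a=\delta^h$. Hence

$$\tau(Q)\le512N^6\delta^{-h}\le N^{10h+7}\varepsilon^{-h}.$$

It remains to bound the overhead.

Say that mask $k$ *belongs* to a band $I$ of level $j$ if $|\lambda_k-a_I|\le2b\delta^j$. Every mask belongs to the band of level 0. A mask belongs to at most one band of each level, and a mask belonging to a child also belongs to its parent.

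Put $r=\lceil h\log(1/\delta)\rceil$. Let $J$ be the largest level $j\le h$ with $Nb^{-j}\ge6r$, or 0 if there is none. In every case $Nb^{-J}\le6rb$.

### 3.3. Frequency Selectivity of the Masks

**Lemma 5:** *If mask $k$ belongs to a band $I$ of level $j$, where $1\le j\le J$, then $|\hat c_k(\theta)|^2\le\varepsilon$ whenever $|\theta|\notin I$.*

*Proof.* Let $\theta_0$ be the midpoint of $I$. Let $g=0$ where $|\theta|\in I$, and $g=f-a_I$ elsewhere. By (11), $\|T_gc_k\|\le3b\delta^j$.

To apply Lemma 3 we must create a zero at $\theta_0$. With $n=\lceil N/r\rceil$, define $\psi\in\mathbb C^N$ by

$$\hat\psi(\theta)=\Big(\frac1n\sum_{t=0}^{n-1}e^{it(\theta-\theta_0)}\Big)^r.$$

Then $\hat\psi(\theta_0)=1$ and $\|\psi\|\le1$. If $|\theta|\notin I$, the distance from $\theta$ to $\theta_0$ on the circle is at least $3\pi r/N$, so $|\hat\psi(\theta)|\le3^{-r}\le\delta^h$.

The vector $w=c_k-\hat c_k(\theta_0)\psi$ therefore satisfies

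$$\hat w(\theta_0)=0,\qquad\|w\|\le2\sqrt N,\qquad\|T_gw\|\le4b\sqrt N\,\delta^j.$$

By (10) and (12), $g(\theta)(\cos\theta-\cos\theta_0)\ge\delta^{j-1}/(4N^2)$ when $|\theta|\notin I$. Lemma 3 now gives

$$\int_{|\theta|\notin I}|\hat c_k|^2\,dm\le256\,bN^4\delta+2N\delta^{2h}=O(N^5\delta).$$

Since $c_k$ is real, $|\hat c_k(\theta)|^2=G(\cos\theta)$ for a polynomial $G$ of degree below $N$, nonnegative on $[-1,1]$. On a subinterval of length $\ell$, Markov's inequality $|G'|\le2N^2\ell^{-1}\max G$ implies

$$\max G\le8N^2\ell^{-1}\int G(x)\,dx.$$

By (10), each component of $[0,\pi]\setminus I$ is mapped by the cosine to an interval with $\ell\ge2/N^2$. So for $|\theta|\notin I$ we have $|\hat c_k(\theta)|^2=O(N^9\delta)$, which is at most $\varepsilon$. ∎

### 3.4. Counting the Masks

We use the following result (Karnik, Zhu, Wakin, Romberg, & Davenport, 2019, Corollary 1). *If $\chi$ is the indicator of $[-\alpha,\alpha]$, where $0<\alpha<\pi$, and if $0<\kappa<1/2$, then the number of eigenvalues of $T_\chi$ in $(\kappa,1-\kappa)$ is at most*

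$$P=\Big(\frac8{\pi^2}\log(8N)+12\Big)\log\frac{15}\kappa .$$

Take $\kappa=\delta^{h+1}$, so that $P=O(h\log N\log(1/\varepsilon))$ and $r=O(P)$.

**Lemma 6:** *The number of masks belonging to a band of level $j$ differs from $Nb^{-j}$ by at most $2(P+1)$.*

*Proof.* This is clear for $j=0$. For $j\ge1$, let $a=a_I+2b\delta^j$, and let $\alpha$ be the left endpoint of $I$. By (11) and (12), almost everywhere

$$\delta^h\chi-2b(1-\chi)\le f-a\le2b\chi-\delta^h(1-\chi).$$

Let $n_1$ be the number of eigenvalues of $T_\chi$ that are at least $1-\kappa$. The form $Q-aI$ is positive definite on the span of the corresponding eigenvectors. It is negative definite on the span of those with eigenvalue at most $\kappa$. The number of eigenvalues of $Q$ above $a$ therefore lies between $n_1$ and $n_1+P$, whether or not we count those equal to $a$.

Since $\operatorname{tr}T_\chi=N\alpha/\pi$ and $N\kappa\le1$, we also have

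$$n_1-1\le N\alpha/\pi\le n_1+P+1.$$

The count is thus within $P+1$ of $N\alpha/\pi$. The same argument applies with $a=a_I-2b\delta^j$ and $\alpha$ the right endpoint. When $\alpha$ is $0$ or $\pi$, the count is exact. Subtracting the two counts proves the lemma. ∎

Assign each mask to the smallest band of level at most $J$ to which it belongs. Applying Lemma 6 to a band and to its children shows that a band of level below $J$ is assigned $O(bP)$ masks. A band of level $J$ is assigned at most $6rb+2(P+1)=O(bP)$.

Divide the circle into $N$ equal arcs, called *cells*. For a cell $\Delta$, let $S_\Delta$ consist of the masks assigned to bands that meet $\{|\theta|:\theta\in\Delta\}$. There are at most two such bands at each level up to $J$. Lemma 5 applies to all the other masks, and $|c_k^Tv_\theta|^2=|\hat c_k(\theta)|^2/N$. Hence

$$|S_\Delta|=O(hbP),\qquad\sum_{k\notin S_\Delta}|c_k^Tv_\theta|^2\le\varepsilon\quad\text{for all }\theta\in\Delta.\tag{13}$$

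### 3.5. Arbitrary Test Inputs

We first note that every unit vector $w$ satisfies

$$\sum_\Delta\ \sup_{\theta\in\Delta}|w^Tv_\theta|^2\le8.\tag{14}$$

This is Gallagher's (1967) argument for the large sieve. Put $y(\theta)=e^{-i(N-1)\theta/2}\hat w(\theta)$. On each cell,

$$\sup_\Delta|y|^2\le\frac N{2\pi}\int_\Delta|y|^2\,d\theta+2\int_\Delta|y|\,|y'|\,d\theta.$$

Over the circle, $\int|y|^2d\theta=2\pi$ and $\int|y'|^2d\theta\le2\pi(N/2)^2$. Summing over cells and dividing by $N$ bounds the left side of (14) by $1+2\pi$.

Now let $R=\int v_\theta v_\theta^*\,d\nu$ be stationary, with leading eigenvectors $w_1,\dots,w_M$. Define

$$q_\Delta=\sup_{\theta\in\Delta}\sum_{i\le M}|w_i^Tv_\theta|^2.$$

Each $q_\Delta$ is at most 1, and by (14) their sum is at most $8M$. Let $\Omega$ be the union of the $\min(8M,N)$ cells of largest $\nu$-measure. Then

$$\sum_{i\le M}\lambda_i(R)\le\sum_\Delta q_\Delta\,\nu(\Delta)\le\nu(\Omega).$$

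The total mass of $\nu$ is $\operatorname{tr}R$, so $\nu(\Omega^c)\le\sum_{i>M}\lambda_i(R)$.

Let $S$ be the union of the sets $S_\Delta$ over the cells of $\Omega$. By (13),

$$\sum_{k\notin S}c_k^TRc_k\le\nu(\Omega^c)+\varepsilon\,\nu(\Omega)\le\sum_{i>M}\lambda_i(R)+\varepsilon\operatorname{tr}R.$$

Since $|S|=O(MhbP)$, this proves Theorem 2. ∎

## 4. RELATED RESULTS

### 4.1. Fixed Transforms

Classical comparisons of the Fourier and cosine transforms with the KLT fix a spectrum and let $N$ grow, or restrict the input to a Markov model (Ahmed, Natarajan, & Rao, 1974; Pearl, 1973). Condition (1) is uniform over all spectra at a given block length.

Slepian's (1978) prolate sequences are Toeplitz eigenvectors concentrated in one prescribed band. Their energy outside the band equals the distance of their eigenvalue from 1. This is the closest precedent we know for the link between leakage and clustering. Lemma 5 obtains a similar effect for a whole tree of bands, and Theorem 1 shows that repeated clustering is necessary for every spectrum, whether or not it is monotone.

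Israel (2015) used a local cosine basis on a Whitney partition to approximately diagonalize time-frequency limiting operators. That basis is designed rather than learned, so Theorem 1 does not constrain it.

### 4.2. Toeplitz Structure

Lemma 1 is a form of the displacement rank identity of Kailath, Kung, and Morf (1979). Delsarte and Genin (1984) describe the exact eigenspaces of Toeplitz matrices, whereas Lemma 2 concerns approximate ones. The choice of a submatrix of maximal determinant in its proof is a standard device. Lemma 4 is a quantitative version of the known simplicity of the eigenvalues for monotone spectra (Trench, 1994).

Kapralov, Lawrence, Makarov, Musco, and Sheth (2023) relate heavy frequency cells to large eigenvalues, and section 3.5 uses the same idea. Their low-rank approximations use frequencies chosen for the matrix being approximated.

### 4.3. Rates of Learning

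Modern bounds for streaming principal components (e.g., Allen-Zhu & Li, 2017) express the cost of learning in terms of a given spectrum. Here the spectrum is free, and we show that the requirement of generalization forces it to have small gaps.

## 5. EXAMPLES

Let $\tau^*(N,\varepsilon,s)$ be the infimum of $\tau(Q)$ over stationary $Q$ whose masks have overhead $s$ at accuracy $\varepsilon$.

### 5.1. Markov Training Inputs

A common model for a row of pixels has correlation $a^{|t-t'|}$, with $0<a<1$ fixed. Its spectrum is $(1-a^2)/(1-2a\cos\theta+a^2)$. This is bounded, and its derivative with respect to $\cos\theta$ has a positive lower bound. Lemma 4 gives $\tau=O_a(N^5)$.

For large $N$ and $\varepsilon\le N^{-52}$, Theorem 1 with $h=1$ then shows that the overhead is at least $N/16$. This is within a constant factor of keeping every mask. The same conclusion holds for any stationary training input with $\tau<N^{26}$.

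### 5.2. Power-Law Overhead

Fix $0<\alpha<1$ with $1/\alpha$ not an integer, and let $h=\lfloor1/\alpha\rfloor$. Suppose that $N\to\infty$ with $52\log N\le\log(1/\varepsilon)\le N^{o(1)}$. Since $1/(h+1)<\alpha<1/h$, both theorems apply with this $h$, and for large $N$

$$N^{-26h}\varepsilon^{-h}\le\tau^*(N,\varepsilon,N^\alpha)\le N^{10h+7}\varepsilon^{-h}.$$

If in addition $\log(1/\varepsilon)/\log N\to\infty$, then

$$\frac{\log\tau^*(N,\varepsilon,N^\alpha)}{\log(1/\varepsilon)}\longrightarrow\left\lfloor\frac1\alpha\right\rfloor .$$

### 5.3. Polylogarithmic Overhead

Taking $h=\lceil\log_2N\rceil$ in Theorem 2 gives overhead $O(\log^3N\log(1/\varepsilon))$.

To find the cost of a polylogarithmic overhead, fix $a\ge52$ and $p\ge5$, and let $\varepsilon=N^{-a}$ and $s=(\log N)^p$. Apply Theorem 2 with $h=\lceil\log N/\log\log N\rceil$, for which the overhead is $o(\log^5N)$. Apply Theorem 1 with the largest $h$ satisfying $(16s)^h<N$. Together they give

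$$\tau^*\big(N,N^{-a},(\log N)^p\big)=\exp\left(\Theta_{a,p}\left(\frac{\log^2N}{\log\log N}\right)\right).$$

## CONCLUSION

For one-dimensional stationary signals, the generalization that Sanger observed can be extended from similar inputs to all inputs, at a polylogarithmic cost in the number of outputs. One training input with a staircase spectrum suffices for a given block length and accuracy. At high accuracy, however, masks that generalize must come from an input with nested clusters of eigenvalues. Each step in overhead from about $N^{1/h}$ to about $N^{1/(h+1)}$ costs a further factor of $1/\varepsilon$ in the time constant of GHA, up to powers of $N$.

These powers of $N$ have not been optimized, and the results give no useful information about small blocks or coarse quantization. They concern the converged masks and the asymptotic rate at which the averaged algorithm reaches them with a constant step size. They do not restrict a network that is stopped early, or one whose decoder is refitted to each test input. The commutator in Lemma 1 no longer has bounded rank for two-dimensional blocks, so the corresponding lower bound for images remains open.
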